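\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\loss}{\widehat{\mathcal{L}}}
\newcommand{\sn}[1]{\Vert #1\Vert_{\mathrm{sec}}}
\DeclareMathOperator{\Clip}{Clip}
\allowdisplaybreaks

\title{Operator Diversity Is Not Enough: Matching Upper and Lower Generalization Bounds for MNO Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

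\begin{document}
\maketitle

\begin{abstract}
\noindent A Multiple Neural Operator (MNO) combines $P$, $H$ and $N$ subnetworks and is trained on $n_\alpha$ operators, $n_u$ inputs per operator and $n_x$ points per input. The available bound on its estimation error, due to Weihs and Schaeffer, is proportional to $PHN/n_\alpha$. It favors spending the whole budget on new operators. We determine how far this bound can be lowered, with or without a norm constraint on the one-variable sections of the network. Our upper and lower bounds match for all values of $P,H,N$, the three budgets, the norm and the noise level, up to logarithms and the complexity of one subnetwork. The norm removes the factor $PHN$, but the budgets then stop multiplying: for large networks and exact data, the error is of order $1/n_\alpha+1/n_u+1/n_x$, and no penalty on the norm does better. As a result, minimum-norm interpolation can need exponentially more independent samples than hierarchical ones. Finally, one passive hierarchical design is simultaneously near-optimal in the numbers of operators, solves and point values, even among adaptive procedures.
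\end{abstract}

\section{Introduction}

In multiple operator learning, one recovers a family $\{G[\alpha]:U\to V\}_{\alpha\in W}$ from data. The MNO architecture \cite{MNO} is analyzed through the separable expansion
\begin{equation}\label{eq:mno}
f(\alpha,u,x)=\sum_{p=1}^P\sum_{k=1}^H\sum_{\ell=1}^N\theta_{pk\ell}\,l_p(\alpha)\,b_k(u)\,\tau_\ell(x),
\end{equation}
where $l_p,b_k,\tau_\ell$ are trainable subnetworks. The $n=n_\alpha n_un_x$ observations form a tree: each of $n_\alpha$ operators is applied to $n_u$ inputs, and each output is read at $n_x$ points. Weihs and Schaeffer \cite[Proposition 3.1 and Theorem 3.5]{WS1} proved the first generalization bound for least squares in this model. Apart from logarithms and the size of one subnetwork, its estimation term is $PHN/n_\alpha$. This raises two questions.
\begin{enumerate}
\item \textit{Must one pay for the size of the expansion?} The multiplicities $P,H,N$ are very large in the known constructions. Localized or data-dependent complexity measures are suggested in \cite{WS1} as a possible remedy.
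\item \textit{How should the budget be divided?} For fixed $n$, the bound is smallest when $n_u=n_x=1$, that is, for independent triples. Accordingly, \cite{WS1} identifies operator diversity as the bottleneck and proposes to select operators actively.
\end{enumerate}

We show that the two questions are linked. If two arguments of \eqref{eq:mno} are frozen, what remains is a linear combination of subnetworks in the third. We call the largest $\ell^1$ norm of the coefficients of such a combination the \emph{section norm}. Like the Lipschitz hypotheses of \cite{WS1}, it constrains one argument at a time. A bound on this norm gives a guarantee that is free of $P,H,N$. However, that guarantee requires all three budgets to grow, and independent sampling then gives no convergence at all.

\subsection{Contributions}
\begin{enumerate}
\item We bound the \textbf{metric entropy of sections} of MNO classes with trained subnetworks (Proposition \ref{prop:entropy}). At scale $\gamma$, a section norm $B$ replaces the largest multiplicity by $B^2/\gamma^2$.
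\item We prove \textbf{matching upper and lower generalization bounds} in all parameter regimes (Theorems \ref{thm:upper} and \ref{thm:lower}). The hypothesis class of \cite{WS1} is a special case.
\item We show that \textbf{regularization does not help} (Theorem \ref{thm:penalty}). This gives an \textbf{exponential separation} in favor of hierarchical sampling (Corollary \ref{cor:separation}).
\item We identify a \textbf{design that is near-optimal for all three sampling costs at once}, against every adaptive procedure (Theorem \ref{thm:active}).
\end{enumerate}

\subsection{Informal Statement of the Main Results}

\begin{theorem}[Sampling law for MNO]
Consider networks \eqref{eq:mno} that are clipped to $[-1,1]$ and have section norm at most $B\ge1$. Let the target belong to this class, and let the noise level be $\sigma$. Up to logarithms and the complexity of one subnetwork, the worst-case squared test error of a network that fits the data at least as well as the target is
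\[
\sum_{j=1}^3\min\Big\{\frac1{s_j},\frac{B^2}{m_j}\Big\}+\min\Big\{1,\frac{\sigma^2}{s_3},\frac{\sigma B}{\sqrt{m_3}}\Big\},
\]
with the following effective sample sizes:
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
level $j$ & $s_j$ & $m_j$\\ \midrule
1 (operators) & $\max\{1,\frac{n_\alpha}{P}\}$ & $n_\alpha$\\
2 (inputs) & $\max\{1,\frac{n_u}{H},\frac{n_\alpha n_u}{PH}\}$ & $\max\{n_u,\frac{n_\alpha n_u}{\min\{P,H\}}\}$\\
3 (points) & $\max\{1,\frac{n_x}{N},\frac{n_un_x}{HN},\frac{n_\alpha n_un_x}{PHN}\}$ & $\max\{n_x,\frac{n_un_x}{\min\{H,N\}},\frac{n_\alpha n_un_x}{\min\{PH,PN,HN\}}\}$
\end{tabular}
\end{center}
\end{theorem}

The formula for $m_2$ shows where amortization across operators begins. Inputs collected for different operators are pooled only once $n_\alpha$ exceeds $\min\{P,H\}$.

\subsection{Related Works and Literature Review}

\paragraph{Generalization in operator learning}
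The analysis of \cite{WS1} builds on that of DeepONet in \cite{Liu}. The sequel \cite{WS2} reduces the multiplicities needed for Lipschitz targets and so improves the learning rate, but it uses the same estimation bound. Its lower bounds concern parameter counts. Sample complexity lower bounds for single Lipschitz operators appear in \cite{KLM,AMP}. Width-independent bounds for DeepONet are obtained in \cite{Gopalani} from the Rademacher complexity of classes with bounded weight norms. That route is not available for the section norm, since uniform convergence under independent sampling fails (Corollary \ref{cor:separation}).

\paragraph{Multi-task learning}
Bounds with one term for the number of tasks and one for the samples per task go back to \cite{Baxter,MPR}. There, each task has a predictor of its own, which explains the second term. Here one network serves all tasks, and the corresponding term can be unavoidable even when all tasks coincide.

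\paragraph{Learning on product spaces}
The idea of controlling a class one variable at a time under a product measure is due to \cite{CD,LM,CM}. These works evaluate hypotheses on a full grid of sampled coordinates. Holzman, Moran and Shlimovich \cite{HMS} extend it to weakly dependent coordinates. They also show, using graphs of permutations, that empirical means over independent points can fail for a class with simple sections. Our level-by-level argument and our memorizing networks adapt these two ideas. The additional work concerns labels on a tree, the exact effect of finite multiplicities, and lower bounds that survive regularization. We pass from Rademacher complexity to fast rates as in \cite{SST}, and our subnetworks are a signed variant of the sawtooth functions of \cite{Telgarsky}.

\medskip
Section \ref{sec:background} fixes the model and recalls two standard tools. Section \ref{sec:main} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:conclusion} lists what remains open.

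\section{Background}\label{sec:background}

To treat the three levels together, we write
\[
(Z_1,Z_2,Z_3)=(W,U,\Omega_V),\quad (n_1,n_2,n_3)=(n_\alpha,n_u,n_x),\quad (M_1,M_2,M_3)=(P,H,N),
\]
where $\Omega_V$ is the domain of the output functions. We regard $G$ as a function on $Z=Z_1\times Z_2\times Z_3$. The letters $C,c$ denote positive absolute constants.

\subsection{The MNO Class and the Section Norm}

Let $\cD_j$ be a class of measurable functions $Z_j\to[-1,1]$. In \cite{WS1}, these are ReLU networks applied to the sensor values of $\alpha$, to those of $u$, and to $x$.

\begin{definition}[Hypothesis class]
A \emph{network} is an expansion \eqref{eq:mno} with $l_p\in\cD_1$, $b_k\in\cD_2$ and $\tau_\ell\in\cD_3$. Its \emph{section norm} $\sn f$ is the largest of
\[
\sup_{u,x}\sum_p\Big|\sum_{k,\ell}\theta_{pk\ell}b_k(u)\tau_\ell(x)\Big|,\quad
\sup_{\alpha,x}\sum_k\Big|\sum_{p,\ell}\theta_{pk\ell}l_p(\alpha)\tau_\ell(x)\Big|,\quad
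\sup_{\alpha,u}\sum_\ell\Big|\sum_{p,k}\theta_{pk\ell}l_p(\alpha)b_k(u)\Big|.
\]
For $1\le B<\infty$ and $1\le I\le\infty$, let $\cM$ be the set of networks with $\sn f\le B$ and $|\theta_{pk\ell}|\le I$. A network $f$ predicts $\bar f=\Clip(f)$, its truncation to $[-1,1]$.
\end{definition}

Note that $|f|\le\sn f$. For $B=IPHN$ the norm constraint is void, and we obtain the class of \cite{WS1} with the clipping level normalized to one.

\begin{example}[Advection]
On the periodic grid $\mathbb Z_r$, let $G[\alpha][u](x)=u(x-\alpha)$, where $\alpha,x\in\mathbb Z_r$ and the Fourier coefficients of $u$ satisfy $\sum_\xi|\hat u(\xi)|\le1$. Then
\[
G[\alpha][u](x)=\frac1r\sum_{k,\xi\in\mathbb Z_r}u(k)\cos\frac{2\pi\xi(x-\alpha-k)}{r}.
\]
This has the form \eqref{eq:mno}, with $b_k(u)=u(k)$ and with sines and cosines for $l_p$ and $\tau_\ell$. The coefficient of $b_k$ is $\mathbf 1[k=x-\alpha]$. Each sine--cosine pair in $\alpha$ or in $x$ has coefficients of Euclidean norm $|\hat u(\xi)|$. Hence $\sn G\le\sqrt2$ for every $r$. The multiplicities, in contrast, must grow with $r$. If $u$ is a cosine with uniformly random frequency and phase, the vector $(u(x-\alpha))_\alpha$ has covariance $\frac12\mathrm{Id}$. Every expansion \eqref{eq:mno} then has mean squared error at least $\frac12(1-P/r)$ for uniform $\alpha$.
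\end{example}

\begin{definition}[Training set \cite{WS1}]
Let $\mu=\mu_1\otimes\mu_2\otimes\mu_3$ be a probability measure on $Z$. The only node at level $0$ is the empty tuple. Each node at level $j-1$ has $n_j$ children, obtained by appending independent draws from $\mu_j$. At each of the $n$ nodes $z$ of level $3$ we observe $G(z)+\zeta_z$. The noise variables are independent of each other and of the nodes, centered, and sub-Gaussian with variance proxy $\sigma^2$. The training loss is
\[
\loss(f)=\frac1n\sum_z\big(\bar f(z)-G(z)-\zeta_z\big)^2,
\]
and the test error is $\Vert\bar f-G\Vert_\mu^2$, where $\Vert\cdot\Vert_\mu$ is the $\mathrm L^2(\mu)$ norm.
\end{definition}

\subsection{Covering Numbers}

For $T\subset\R^k$, let $\cN(\gamma,T)$ be the least number of $\ell^\infty$ balls of radius $\gamma$ that cover $T$. We use Dudley's chaining bound \cite[Chapter 13]{BLM} in the following form. If $T\subset[-2,2]^k$, $v\in\R^k$, $0\le\gamma_0\le\frac12$, and the $\xi_a$ are independent centered sub-Gaussian variables with variance proxy $1$, then
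\begin{equation}\label{eq:dudley}
\E\sup_{y\in T}\Big|\sum_a\xi_av_ay_a\Big|\le C\gamma_0\Vert v\Vert_1+C\Vert v\Vert_2\Big(1+\int_{\gamma_0}^1\sqrt{\log\cN(\gamma,T)}\,d\gamma\Big).
\end{equation}
A set of coordinates is \emph{$\gamma$-shattered} by $T$ if there are levels $v_a$ such that, for all signs $\epsilon_a$, some $y\in T$ has $\epsilon_a(y_a-v_a)\ge\gamma$ on that set. If $0<\gamma\le B$ and $T\subset[-B,B]^k$ does not $\gamma/4$-shatter more than $d$ coordinates, then \cite{ABCH}, \cite[Theorem 12.8]{AB}
\begin{equation}\label{eq:fat}
\log\cN(\gamma,T)\le C(1+d)\log^2(3kB/\gamma).
\end{equation}

\section{Main Results}\label{sec:main}

The upper bounds use the first assumption below, and the lower bounds use the second.
\begin{enumerate}
\item[\textbf{E.}] There is $D\ge1$ such that, for $0<\eta\le1$, each $\cD_j$ has an $\eta$-cover in the supremum norm with at most $(2/\eta)^D$ elements.
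\item[\textbf{R.}] For each $j$ there is an input coordinate $\iota_j:Z_j\to\R$ whose range contains $[0,1]$, and a depth $L_j\ge2+\log_2\min\{M_j,n\}$. The class $\cD_j$ contains $w\circ\iota_j$ for every ReLU network $w:\R\to[-1,1]$ with $L_j$ affine layers, width $9$ and parameters in $[-8,8]$.
\end{enumerate}
One may take for $\iota_j$ a sensor value or a coordinate of $x$. For ReLU classes with $d$ bounded inputs, depth $L$, width $p$ and $K$ nonzero parameters of size at most $\kappa\ge1$, parameter quantization as in \cite{WS1} gives \textbf{E} with $D=O(KL\log(2\kappa(p+d)))$. Thus both assumptions can hold with $D=O(\log^2(3n))$.

For $1\le i\le j\le3$, put
\[
V_{ij}=\prod_{t=i}^jM_t,\qquad Q_{ij}=\frac{V_{ij}}{\max_{i\le t\le j}M_t},\qquad
s_j=\max\Big\{1,\max_{i\le j}\frac{n_i\cdots n_j}{V_{ij}}\Big\},\qquad m_j=\max_{i\le j}\frac{n_i\cdots n_j}{Q_{ij}}.
\]
These are the quantities tabulated above. With $s_0=1$, they satisfy
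\begin{equation}\label{eq:relations}
s_j=\max\{1,s_{j-1}n_j/M_j\},\qquad \max\{s_j,n_j\}\le m_j\le s_j\max_{t\le j}M_t .
\end{equation}
Finally, let $\Lambda=\log(3nB)$ and
\[
\cE_j=\min\Big\{\frac1{s_j},\frac{B^2}{m_j}\Big\},\qquad
\cE_\sigma=\min\Big\{1,\frac{\sigma^2}{s_3},\frac{\sigma B}{\sqrt{m_3}}\Big\},\qquad
\cE=\cE_1+\cE_2+\cE_3+\cE_\sigma .
\]

\subsection{Covering Numbers of Sections}

An \emph{$(i,j)$-section} is a subset of $Z$ obtained by fixing the coordinates outside $\{i,\dots,j\}$.

\begin{proposition}[Metric entropy of sections]\label{prop:entropy}
Assume \textbf{E}. Take $k\le2n$ points in one $(i,j)$-section, and let $T\subset\R^k$ be the set of vectors of values of the networks in $\cM$ at these points. For $1/(2n)\le\gamma\le1$,
\[
\log\cN(\gamma,T)\le CD\Lambda^3\min\{V_{ij},\,Q_{ij}B^2/\gamma^2\}.
\]
\end{proposition}

\subsection{Generalization Bounds}

\begin{theorem}[Upper bound]\label{thm:upper}
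Assume \textbf{E}. Fix $G\in\mathrm L^2(\mu)$, $f_0\in\cM$ and $\delta\ge0$. Every estimator $f$ with values in $\cM$ and $\loss(f)\le\loss(f_0)+\delta$ satisfies
\[
\E\Vert\bar f-G\Vert_\mu^2\le C\big(\Vert\bar f_0-G\Vert_\mu^2+\delta+D\Lambda^4\cE\big).
\]
\end{theorem}

This covers exact and approximate minimizers of the training loss. The next result shows that $\cE$ is the right quantity, already for the zero target.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Assume \textbf{R}. Let $G=0$, and let the noise be Gaussian with variance $\sigma^2\ge0$. There is a product measure $\mu$ such that, with probability at least $1/2$, some $f\in\cM$ satisfies
\[
\loss(f)\le\loss(0)\qquad\text{and}\qquad\Vert\bar f-G\Vert_\mu^2\ge c\,\cE/\log(3n).
\]
If $\sigma=0$, this network is an exact minimizer of the training loss.
\end{theorem}

\begin{corollary}[The two extreme regimes]\label{cor:regimes}
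If $B^2\ge\max\{P,H,N\}$, as for the class of \cite{WS1}, then
\[
\cE\asymp\min\Big\{1,\ \frac P{n_\alpha}+\frac{PH}{n_\alpha n_u}+\frac{(1+\sigma^2)PHN}{n_\alpha n_un_x}\Big\}.
\]
If $\min\{P,H,N\}\ge\max\{n_\alpha,n_u,n_x\}$, then
\begin{equation}\label{eq:sizefree}
\cE\asymp\min\Big\{1,\ B^2\Big(\frac1{n_\alpha}+\frac1{n_u}+\frac1{n_x}\Big)+\frac{\sigma B}{\sqrt{n_x}}\Big\}.
\end{equation}
The upper estimate in \eqref{eq:sizefree} holds for all $P,H,N$.
\end{corollary}

\subsection{Regularization and Sampling Design}

Theorem \ref{thm:lower} exhibits one bad network among those that fit the data. One might hope to avoid it by preferring networks of small norm. This does not work.

\begin{theorem}[Lower bound for every penalty]\label{thm:penalty}
Assume \textbf{E} and \textbf{R}, and let $\sigma=0$. There are $G\in\cM$ with $|G|\le1$ and a product measure $\mu$ such that the following holds with probability at least $1/2$. Some $f_*\in\cM$ has $\loss(f_*)=0$, and every network $f$ with $\sn f\le\sn{f_*}$ satisfies
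\[
\Vert\bar f-G\Vert_\mu^2\ge\tfrac14\Vert G\Vert_\mu^2\ge c\,\cE/(D\log(3n))^3 .
\]
This applies to every minimum-norm interpolant in $\cM$. It also applies to every minimizer over $\cM$ of $\loss(f)+\psi(\sn f)$, simultaneously for all strictly increasing $\psi$.
\end{theorem}

\begin{corollary}[Hierarchical versus independent sampling]\label{cor:separation}
Let $\cD_j$ consist of the functions listed in \textbf{R}, with $L_j=L$ and $|\iota_j|\le1$. Take $P=H=N=2^{L-2}$, $B=L^2$ and $\sigma=0$. For large $L$, there are a product measure $\mu$ and a target $G\in\cM$, depending only on $u$ on the support of $\mu$, with the following properties.
\begin{enumerate}
\item If $n_u=n_x=1$ and $n_\alpha\le2^{L-2}$, then with probability at least $0.99$ every minimum-norm interpolant has test error at least $1/4$.
\item If $n_\alpha=n_u=n_x=L^7$, then every interpolating estimator in $\cM$ has expected test error $O(L^{-1}\log^4L)$.
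\end{enumerate}
\end{corollary}

We finally compare least squares with arbitrary \emph{procedures}. A procedure knows $\mu$ and chooses finitely many points of $Z$ adaptively. It observes $G$ at these points with independent Gaussian noise of variance $\sigma^2$, and returns any function.

\begin{theorem}[A simultaneously near-optimal design]\label{thm:active}
Let $r$ be a power of two with $B^2\le r\le\min\{P,H,N\}$, and put $\varrho=\max\{1,\sigma^2r/B^2\}$.
\begin{enumerate}
\item Assume \textbf{E}. For $n_\alpha=n_u=r$ and $n_x=\lceil\varrho r\rceil$, least squares over $\cM$ has expected test error at most $CD\Lambda^4B^2/r$. This holds for every product measure and every target $G=\bar f_0$ with $f_0\in\cM$.
\item Assume \textbf{R} with $r$ in place of $n$. Suppose that a procedure always uses at most $r/2$ distinct operators, or always at most $r^2/2$ distinct pairs $(\alpha,u)$, or always at most $\varrho r^3/2$ values. Then its expected test error is at least $B^2/(7r)$ for some product measure and some $G\in\cM$ with $|G|\le1$.
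\end{enumerate}
\end{theorem}

Thus, in the worst case, active selection gains at most a factor $CD\Lambda^4$ in the error, whatever the relative costs of operators, solves and point values. For $B=1$, large multiplicities and $n\ge\sigma^2$, the best error attainable from $n$ values is $n^{-1/3}+(\sigma^2/n)^{1/4}$, up to the same factor.

\subsection{Proof Sketch}

\paragraph{Upper bound}
We pass from the test error to the training error one level at a time. At level $j$, the later variables are still integrated against $\mu$, so they may be frozen. The variables before level $i$ may be frozen too, by grouping the nodes according to their ancestor. A group has $n_i\cdots n_j$ nodes and lies in an $(i,j)$-section. We apply Proposition \ref{prop:entropy} and choose the best $i$.

\paragraph{Lower bounds}
Small ReLU networks compute Walsh functions. An MNO can therefore store any table on a grid, with section norm at most the largest Euclidean norm of an axis-parallel line. At level $j$, the sample puts about $s_j$ nodes in a cell and at most about $m_j$ nodes on a line. Memorizing values of size $\gamma$ thus costs a norm of about $\gamma\sqrt{m_j}$, however large $n$ is.

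\section{Proofs}\label{sec:proofs}

\subsection{Proofs of the Upper Bounds}

\subsubsection{Covering numbers of sections}

By \eqref{eq:dudley} and \textbf{E}, there is an absolute constant $C_1\ge1$ such that, for independent uniform signs $\epsilon_a$, all $z_a\in Z_t$ and all weights $v$,
\begin{equation}\label{eq:dictionary}
\E\sup_{\phi\in\cD_t}\Big|\sum_a\epsilon_av_a\phi(z_a)\Big|\le C_1\sqrt D\,\Vert v\Vert_2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:entropy}]
\textbf{Step 1: A finite family of subspaces.}
Let $J\subset\{1,2,3\}$, $V_J=\prod_{t\in J}M_t$, $y_1,\dots,y_k\in\prod_{t\in J}Z_t$ and $0<\eta\le1$. We construct at most $(2/\eta)^{3DV_J}$ subspaces of $\R^k$, each of dimension at most $V_J$. To each $f\in\cM$ we assign one of them, $E$, so that
\begin{equation}\label{eq:subspace}
\operatorname{dist}_{\ell^2}\big((f(y_b,w))_{b\le k},\,E\big)\le3k^{3/2}B\eta
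\end{equation}
for all values $w$ of the variables outside $J$. For $J=\emptyset$, take the constant vectors.

Otherwise, for each $t\in J$, replace the $M_t$ subnetworks of $f$ in variable $t$ by their nearest elements in an $\eta$-cover of $\cD_t$. Since $\sum_{t\in J}M_t\le3V_J$, the number of outcomes is as claimed. Let $E_t\subset\R^k$ be the span of these elements evaluated at the $t$-th coordinates of $y_1,\dots,y_k$. Let $F\in(\R^k)^{\otimes J}$ be the table of $f(\cdot,w)$ on the product grid generated by the coordinates of the $y_b$.

Since $\sn f\le B$, each line of $F$ in direction $t$ is within $B\eta$ of $E_t$ in $\ell^\infty$. Projecting all these lines orthogonally onto $E_t$ therefore moves $F$ by at most $k^{3/2}B\eta$ in $\ell^2$. These projections commute and are contractions, so $F$ is within $3k^{3/2}B\eta$ of $\bigotimes_{t\in J}E_t$. Restricting to the diagonal of the grid gives \eqref{eq:subspace}.

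\smallskip\noindent\textbf{Step 2: The bound by $V_{ij}$.}
Take $J=\{i,\dots,j\}$ and $\eta=\gamma/(6k^{3/2}B)$. In each subspace, cover the Euclidean ball of radius $B\sqrt k$ by at most $(1+4B\sqrt k/\gamma)^{V_{ij}}$ balls of radius $\gamma/2$. This gives $\log\cN(\gamma,T)\le CD\Lambda V_{ij}$.

\smallskip\noindent\textbf{Step 3: Rademacher complexity.}
Let $t\in\{i,\dots,j\}$ maximize $M_t$, and take $J=\{i,\dots,j\}\setminus\{t\}$, so that $V_J=Q_{ij}$. Omitting the frozen coordinates, write the points as $(y_a,z_a)$ with $z_a\in Z_t$. Apply Step 1 with $\eta=k^{-2}$. Let $f$ be assigned to $E$, and let $\Pi$ be the orthogonal projection onto $E$. Taking $w=z_a$ in \eqref{eq:subspace} and reading off coordinate $a$, we get
\[
\Big|f(y_a,z_a)-\sum_b\Pi_{ab}f(y_b,z_a)\Big|\le\frac{3B}{\sqrt k}.
\]
Each $f(y_b,\cdot)$ is a combination of elements of $\cD_t$ with coefficients of $\ell^1$ norm at most $B$. Hence
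\[
X_E:=\sup_{f\text{ assigned to }E}\sum_a\epsilon_af(y_a,z_a)\le3B\sqrt k+B\sum_b\sup_{\phi\in\cD_t}\Big|\sum_a\epsilon_a\Pi_{ab}\phi(z_a)\Big|.
\]
We have $\sum_a\Pi_{ab}^2=\Pi_{bb}$ and $\sum_b\sqrt{\Pi_{bb}}\le\sqrt{k\operatorname{tr}\Pi}\le\sqrt{kQ_{ij}}$. So \eqref{eq:dictionary} gives $\E X_E\le CB\sqrt{DkQ_{ij}}$. Changing one sign changes $X_E$ by at most $2B$. By the bounded differences inequality, $X_E-\E X_E$ is sub-Gaussian with variance proxy $kB^2$. Taking the maximum over the at most $(2k^2)^{3DQ_{ij}}$ subspaces, we obtain
\begin{equation}\label{eq:rademacher}
\E\sup_{f\in\cM}\sum_a\epsilon_af(y_a,z_a)\le CB\sqrt{D\Lambda kQ_{ij}} .
\end{equation}

\smallskip\noindent\textbf{Step 4: The bound by $Q_{ij}$.}
If $d$ of the points are $\gamma/4$-shattered, then \eqref{eq:rademacher} for these points gives $d\gamma/4\le CB\sqrt{D\Lambda dQ_{ij}}$. Thus $d\le CD\Lambda Q_{ij}B^2/\gamma^2$, and \eqref{eq:fat} completes the proof.
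\end{proof}

\subsubsection{Generalization bounds}

Let $\cH=\{\bar f-\bar f_0:f\in\cM\}$. Its elements are bounded by $2$. Since clipping is $1$-Lipschitz, the bound of Proposition \ref{prop:entropy} also holds for $\cH$.

\begin{lemma}[Sampling error in one section]\label{lem:sampling}
Let $X_1,\dots,X_k$, with $k\le n$, be independent random points in a fixed $(i,j)$-section. They need not have the same law. Then
\[
\E\sup_{h\in\cH}\frac1k\sum_a\big(\E h(X_a)^2-64h(X_a)^2\big)\le CD\Lambda^4\,\frac{\min\{V_{ij},B^2Q_{ij}\}}k .
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, we may replace $\E h(X_a)^2$ by $h(X_a')^2$, where $X'$ is an independent copy of $X$. Let $\Gamma=\{2^{-\nu}:0\le\nu\le\lceil\log_2n\rceil\}$. For $|v|\le2$,
\[
v^2\le\frac{16}{n^2}+64\sum_{\gamma\in\Gamma}\gamma^2\mathbf 1[|v|>4\gamma],\qquad 3\sum_{\gamma\in\Gamma}\gamma^2\mathbf 1[|v|>2\gamma]\le v^2 .
\]
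The quantity in the lemma is therefore at most $16n^{-2}+64k^{-1}\sum_{\gamma\in\Gamma}\gamma^2T_\gamma$, where
\[
T_\gamma=\E\sup_{h\in\cH}\sum_a\Big(\mathbf 1[|h(X_a')|>4\gamma]-3\cdot\mathbf 1[|h(X_a)|>2\gamma]\Big).
\]
Swapping each pair $(X_a,X_a')$ independently with probability $1/2$ does not change $T_\gamma$. Condition on the $2k$ points before the swaps, and take a minimal $\gamma$-cover of $\cH$ on them. If $g$ is a center within $\gamma$ of $h$, then
\[
\mathbf 1[|h|>4\gamma]\le\mathbf 1[|g|>3\gamma]\le\mathbf 1[|h|>2\gamma].
\]
So we obtain an upper bound by replacing both indicators with the middle one. For fixed $g$, the summands $\xi_a$ are then independent, and each is $0$, or $-2$, or uniform on $\{1,-3\}$. In all cases $\E e^{\xi_a/2}\le1$. The expected maximum of $\sum_a\xi_a$ over the centers is thus at most twice the logarithm of their number. Proposition \ref{prop:entropy} gives $\gamma^2T_\gamma\le CD\Lambda^3\min\{V_{ij},B^2Q_{ij}\}$, and $|\Gamma|\le C\Lambda$.
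\end{proof}

\begin{lemma}[Noise in one section]\label{lem:noise}
For fixed points $z_1,\dots,z_k$ in an $(i,3)$-section, with $k\le n$,
\[
\E\sup_{h\in\cH}\frac1k\sum_a\big(8\zeta_ah(z_a)-h(z_a)^2\big)\le\frac Cn+CD\Lambda^3\min\Big\{\sigma^2,\ \frac{\sigma^2V_{i3}}k,\ \sigma B\sqrt{\frac{Q_{i3}}k}\Big\}.
\]
\end{lemma}

\begin{proof}
The first bound follows from $8\zeta h-h^2\le16\zeta^2$. For the third, drop the negative term and apply \eqref{eq:dudley} with $\gamma_0=1/(2n)$, together with Proposition \ref{prop:entropy}.

For the second, take a cover at scale $1/n$. If $g$ is a center close to $h$, then at each point
\[
8\zeta h-h^2\le8\zeta g-g^2/2+8|\zeta|/n+n^{-2}.
\]
The sub-Gaussian assumption gives $\E\exp\big(\sum_a(8\zeta_ag_a-g_a^2/2)/(64\sigma^2)\big)\le1$. The expected maximum of $\sum_a(8\zeta_ag_a-g_a^2/2)$ over the centers is therefore at most $C\sigma^2D\Lambda^3V_{i3}$. It remains to note that $\sigma/n\le\sigma^2/k+1/n$.
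\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textbf{Step 1: Descent through the levels.}
For $0\le j\le3$, let
\[
R_j(h)=\frac1{n_1\cdots n_j}\sum_{y\text{ at level }j}\int h(y,w)^2\,d\Big(\bigotimes_{t>j}\mu_t\Big)(w).
\]
Thus $R_0(h)=\Vert h\Vert_\mu^2$, and $R_3(h)=\Vert h\Vert_n^2$ is the mean square over the training points. For fixed $h$, the conditional expectation of $R_j(h)$ given the levels before $j$ is $R_{j-1}(h)$.

Fix $i\le j$ and group the nodes of level $j$ by their ancestor at level $i-1$. Condition on the levels before $j$, and fix $w$. The points $(y,w)$ from one group are then $n_i\cdots n_j$ independent points in one $(i,j)$-section. We move the supremum over $h$ inside the average over the groups and over $w$, and apply Lemma \ref{lem:sampling}. Optimizing over $i$, and also using $R_{j-1}\le4$, we get
\[
\E\sup_{h\in\cH}\big(R_{j-1}(h)-64R_j(h)\big)\le CD\Lambda^4\cE_j .
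\]
For $h=\bar f-\bar f_0$, these three inequalities combine to give
\begin{equation}\label{eq:descent}
\E\Vert h\Vert_\mu^2\le64^3\,\E\Vert h\Vert_n^2+CD\Lambda^4(\cE_1+\cE_2+\cE_3).
\end{equation}

\smallskip\noindent\textbf{Step 2: The training error.}
Let $g=\bar f_0-G$. The hypothesis on $f$ reads $\Vert h\Vert_n^2+2\langle h,g\rangle_n-2\langle h,\zeta\rangle_n\le\delta$. Since $-2\langle h,g\rangle_n\le\frac12\Vert h\Vert_n^2+2\Vert g\Vert_n^2$, it implies
\[
\Vert h\Vert_n^2\le4\delta+8\Vert g\Vert_n^2+\big(8\langle h,\zeta\rangle_n-\Vert h\Vert_n^2\big).
\]
We have $\E\Vert g\Vert_n^2=\Vert g\Vert_\mu^2$. For the last term, condition on the nodes, group them as in Step 1 with $j=3$, and apply Lemma \ref{lem:noise}. With the best $i$, its expectation is at most
\[
C/n+CD\Lambda^3\min\{\sigma^2/s_3,\ \sigma B/\sqrt{m_3}\}.
\]
Insert this in \eqref{eq:descent}. The theorem follows because $1/n\le\cE_1$, $\Vert h\Vert_\mu^2\le4$ and $\bar f-G=h+g$.
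\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regimes}]
If $B^2\ge\max_tM_t$, then \eqref{eq:relations} gives $B^2/m_j\ge1/s_j$. Hence $\cE=\sum_j1/s_j+\min\{1,\sigma^2/s_3\}$. By the recursion in \eqref{eq:relations}, either $s_j=n_1\cdots n_j/V_{1j}$ for all $j$, or one of these ratios is below $1$ and some $s_j$ equals $1$. This proves the first formula. The upper estimate in \eqref{eq:sizefree} follows from $m_j\ge n_j$. If $\min_tM_t\ge\max_tn_t$, then $s_j=1$ and $m_j=n_j$, which gives the lower estimate.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\subsubsection{Tables and occupancy}

Let $r_t$ be the largest power of two not exceeding $\min\{M_t,n\}$. Replacing $M_t$ by $\min\{M_t,n\}$ changes neither $s_j$ nor $m_j$, because every ratio that changes is at most $1$ before and after. Rounding down to $r_t$ then increases them by a factor of at most $8$. We may therefore compute $s_j,m_j,\cE_j,\cE_\sigma$ with $r_t$ in place of $M_t$, and we do so from now on.

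Let $A_t=\{\pm1\}^{\log_2r_t}$. Every $y:A_t\to\R$ has a Walsh expansion $y=\sum_\xi\hat y(\xi)\chi_\xi$, where $\chi_\xi(v)=\prod_\nu v_\nu^{\xi_\nu}$ and $\xi\in\{0,1\}^{\log_2r_t}$. By Parseval and Cauchy--Schwarz,
\begin{equation}\label{eq:walsh}
\Vert\hat y\Vert_1\le\sqrt d\,\Vert y\Vert_\infty
\end{equation}
if $y$ has at most $d$ nonzero values, or if it depends on only $\log_2d$ of its coordinates. A \emph{line} of a product of the sets $A_t$ is obtained by fixing all factors but one.

\begin{lemma}[Storing a table]\label{lem:table}
Assume \textbf{R}. There are maps $c_t:Z_t\to[-1,1]$ and $\pi_t:Z_t\to A_t$ with the following properties.
\begin{enumerate}
\item Each $v\in A_t$ has a \emph{grid point} in $Z_t$ at which $c_t=1$ and $\pi_t=v$. There is also a \emph{null point} at which $c_t=0$.
\item For every $Y:A_1\times A_2\times A_3\to[-1,1]$, the function
\[
f_Y(z)=c_1(z_1)c_2(z_2)c_3(z_3)\,Y\big(\pi_1(z_1),\pi_2(z_2),\pi_3(z_3)\big)
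\]
is a network with $|\theta_{pk\ell}|\le1$. Its section norm is at most the maximum of $\Vert\hat y\Vert_1$ over the restrictions $y$ of $Y$ to lines.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi_0,\varphi_1:\R\to[-1,1]$ be odd, vanish outside $[-1,1]$, and interpolate linearly the values $(0,1,0,1,0)$ and $(0,1,0,-1,0)$, respectively, at $0,\frac14,\frac12,\frac34,1$. Each is a combination of the nine functions $\mathrm{ReLU}(\cdot-\nu/4)$, $|\nu|\le4$, with coefficients in $[-8,8]$. Moreover, $\varphi_1=e\varphi_0$, where $e(x)=-1$ for $|x|>\frac12$ and $e(x)=1$ otherwise.

Fix $t$. Extend $\xi\in\{0,1\}^{\log_2r_t}$ by zeros to length $k=L_t-1$, and put $w_\xi=\varphi_{\xi_k}\circ\dots\circ\varphi_{\xi_1}$. Then $w_\xi\circ\iota_t\in\cD_t$. Let $x_0=\iota_t(z)$ and $x_\nu=\varphi_0(x_{\nu-1})$. Since $\varphi_0$ is odd and $e$ is even, induction gives
\[
w_\xi(x_0)=x_k\prod_\nu e(x_{\nu-1})^{\xi_\nu}=c_t(z)\,\chi_\xi(\pi_t(z)),
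\]
where $c_t(z)=x_k$ and $\pi_t(z)=(e(x_{\nu-1}))_{\nu\le\log_2r_t}$. The map $\varphi_0$ sends both $[0,\frac12]$ and $(\frac12,1]$ onto $[0,1]$. Starting from $x_k=1$ and taking preimages in the prescribed halves produces the grid points. A point with $x_0=0$ is null.

Use the functions $w_\xi\circ\iota_t$ as subnetworks and the Walsh coefficients of $Y$ as $\theta$, padding with zero coefficients. The result is $f_Y$. When two arguments are frozen, the coefficients in the third are the Walsh coefficients of a line of $Y$, multiplied by two of the factors $c_t$.
\end{proof}

Define a product measure $\mu^{j,q}$ as follows. For $t\ne j$, its $t$-th factor is uniform on the grid points. Its $j$-th factor is uniform on the grid points with probability $q$, and is the null point otherwise. Each node of level $j$ whose last coordinate is not null lies in a \emph{cell}, that is, an element of $A_1\times\dots\times A_j$. Put $\lambda_0=\log(1200n^3)$ and $\lambda=15\lambda_0$.

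\begin{lemma}[Occupancy]\label{lem:occupancy}
Under $\mu^{j,q}$, with probability at least $0.99$, each cell contains at most $\lambda\max\{1,qs_j\}$ nodes of level $j$, and each line of cells contains at most $\lambda\max\{1,qm_j\}$.
\end{lemma}

\begin{proof}
A sum $X$ of independent Bernoulli variables satisfies $\E e^X\le e^{2\E X}$, so $\mathbb P(X>2\E X+\lambda_0)\le e^{-\lambda_0}$. Put $q_t=1$ for $t<j$ and $q_j=q$. We show inductively that each cell of level $t\le j$ contains at most $(2^{t+1}-1)\lambda_0\max\{1,q_ts_t\}$ nodes. This is clear for $t=0$. Given the earlier levels and the bound at level $t-1$, the count in a cell of level $t$ is a sum of independent Bernoulli variables. By \eqref{eq:relations}, its mean is at most
\[
(2^t-1)\lambda_0s_{t-1}\,n_tq_t/r_t\le(2^t-1)\lambda_0q_ts_t .
\]
So the bound for this cell fails with probability at most $e^{-\lambda_0}$.

A line in direction $t$ is a cell of the grid in which $r_t$ is replaced by $1$. This replacement turns $s_j$ into a number that is at most $m_j$. We apply the same argument to these grids. Altogether there are at most four grids, each with at most $3n^3$ cells over all levels. A union bound finishes the proof.
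\end{proof}

\subsubsection{Least squares}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to treat each of the four terms of $\cE$ separately.

\smallskip\noindent\textbf{Step 1: The term $\cE_j$.}
Use $\mu^{j,q}$ with $q=1/(4s_j)$, and let $S$ be the set of occupied cells of level $j$. The expected fraction of occupied cells is at most $q\prod_{t\le j}(n_t/r_t)\le\frac14$. With probability at least $\frac23-0.01$, this fraction is at most $\frac34$ and each line meets $S$ in at most $d=\lambda m_j/s_j$ cells.

Put $\gamma=\min\{1,B/(2\sqrt d)\}$ and $Y=\gamma(1-\mathbf 1_S)$, viewed as constant in the directions after $j$. Lemma \ref{lem:table} and \eqref{eq:walsh} give $\sn{f_Y}\le\gamma(1+\sqrt d)\le B$. The network $f_Y$ vanishes at all training points, so $\loss(f_Y)=\loss(0)$. Moreover,
\[
\Vert f_Y\Vert_\mu^2\ge q\gamma^2/4\ge\cE_j/(64\lambda).
\]

\smallskip\noindent\textbf{Step 2: Occupied cells under the uniform measure.}
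For the term $\cE_\sigma$, let $\sigma>0$ and let $\mu$ be uniform on the grid. With probability at least $0.97$, the conclusion of Lemma \ref{lem:occupancy} holds with $q=1$ for $j=1,2,3$. We claim that each line at level $3$ then has at most $d=\lambda m_3/s_3$ occupied cells.

This is immediate if $s_3=1$. Otherwise $s_3=\prod_{t\ge i}(n_t/r_t)$ for some $i$. A line in a direction $t\ge i$ has only $r_t\le m_3/s_3$ cells. On a line in a direction $t<i$, distinct occupied cells have distinct ancestors at level $i-1$, and these ancestors lie on one line of that level. There are at most $\lambda m_{i-1}$ of them. The definition of $m_3$ gives $m_{i-1}s_3\le m_3$, which proves the claim.

\smallskip\noindent\textbf{Step 3: Fitting the noise.}
Let $N_v\le\lambda s_3$ be the number of training points in the cell $v$, and let $X_v$ be the sum of their noise variables. Given the nodes, each inequality $|X_v|\ge\sigma\sqrt{N_v}/10$ fails with probability at most $0.08$. By Markov's inequality, with probability at least $0.84$ the cells where it fails contain at most half of the points. In that case,
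\[
\frac1n\sum_v|X_v|\ge\omega:=\frac{\sigma}{20\sqrt{\lambda s_3}} .
\]
Let $\gamma=\min\{\frac14,\frac\omega{10},\frac B{2\sqrt d}\}$. Let $\beta$ have the sign of $\sum_vX_v$ and satisfy $\beta^2=\min\{\frac14,\frac{\gamma\omega}2\}$. Put $Y(v)=\beta+\gamma\operatorname{sgn}X_v$, with $\operatorname{sgn}0=0$. Then $|Y|\le1$ and $\sn{f_Y}\le|\beta|+\gamma\sqrt d\le B$. Furthermore,
\[
\loss(f_Y)-\loss(0)=\Vert f_Y\Vert_n^2-2\langle f_Y,\zeta\rangle_n\le2\beta^2+2\gamma^2-2\gamma\omega<0 .
\]
Since $|\beta|\ge2\gamma$, we have $|Y|\ge|\beta|/2$ in every cell. Using $\omega\ge\min\{1,\omega^2\}$, we conclude that
\[
\Vert f_Y\Vert_\mu^2\ge\beta^2/4\ge c\min\{1,\omega^2,B\omega/\sqrt d\}\ge c\,\cE_\sigma/\lambda.\qedhere
\]
\end{proof}

\subsubsection{Regularized least squares}

\begin{proof}[Proof of Theorem \ref{thm:penalty}]
Choose $j$ with $\cE_j\ge\cE/3$, and choose $t\le j$ with $r_t$ maximal. Let $\Delta$ be a power of two in $[4C_1^2D\lambda,\,8C_1^2D\lambda]$, with $C_1$ as in \eqref{eq:dictionary}.

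\smallskip\noindent\textbf{Step 1: Small multiplicities.}
Suppose that $r_t<\Delta$, so that $s_j\ge n_1\cdots n_j/\Delta^3$. Take $q=1/(2n_1\cdots n_j)$, $\mu=\mu^{j,q}$ and $G=f_Y$ with $Y\equiv1$. With probability at least $1/2$, all draws at level $j$ are null, and then $f_*=0$ interpolates. A network of norm zero vanishes, so its error is $\Vert G\Vert_\mu^2=q\ge\cE_j/(2\Delta^3)$. From now on, assume that $r_t\ge\Delta$.

\smallskip\noindent\textbf{Step 2: A target that requires a large norm.}
Let $d\ge1$ be the largest power of two not exceeding $\min\{m_j/s_j,\,r_t/\Delta\}$. By \eqref{eq:relations}, $d\ge m_j/(2\Delta s_j)$. Put
\[
q=\frac d{m_j},\qquad\mu=\mu^{j,q},\qquad\gamma=\min\Big\{1,\frac B{\sqrt{\Delta d}}\Big\},\qquad\beta=\gamma\sqrt{\lambda d}\le B .
\]
Let $\Phi$ be the set of linear combinations of elements of $\cD_t$ with coefficients of $\ell^1$ norm at most $\beta$. Identify $v\in A_t$ with its grid point, and write $v=(v',v'')$, where $v'$ consists of the first $\log_2(\Delta d)$ coordinates. Choose independent uniform signs $g(v')$. For fixed $v''$, the contraction principle \cite[Theorem 11.6]{BLM} and \eqref{eq:dictionary} give
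\[
\E\sup_{\phi\in\Phi}\frac1{\Delta d}\sum_{v'}g(v')\Clip(\phi(v',v''))\le C_1\beta\sqrt{\frac D{\Delta d}}\le\frac\gamma2 .
\]
Averaging over $v''$, we can therefore fix $g$ so that
\begin{equation}\label{eq:correlation}
\sup_{\phi\in\Phi}\frac1{r_t}\sum_{v\in A_t}g(v')\Clip(\phi(v))\le\frac\gamma2 .
\end{equation}
Let $Y(v_1,v_2,v_3)=\gamma g(v_t')$ and $G=f_Y$. By \eqref{eq:walsh}, $\sn G\le\gamma\sqrt{\Delta d}\le B$. Also,
\[
\Vert G\Vert_\mu^2=q\gamma^2=\min\Big\{\frac d{m_j},\frac{B^2}{\Delta m_j}\Big\}\ge\frac{\cE_j}{2\Delta}.
\]
If $\sn f\le\beta$, then every section of $f$ in variable $t$ lies in $\Phi$. By \eqref{eq:correlation}, $\langle\bar f,G\rangle_\mu\le q\gamma^2/2=\Vert G\Vert_\mu^2/2$. Cauchy--Schwarz now gives $\Vert\bar f-G\Vert_\mu\ge\Vert G\Vert_\mu/2$.

\smallskip\noindent\textbf{Step 3: Memorization requires a smaller norm.}
Let $S$ be the set of occupied cells of level $j$, and let $f_*=f_{Y\mathbf 1_S}$. This network agrees with $G$ at all training points. By Lemma \ref{lem:occupancy}, with probability at least $0.99$ each line meets $S$ in at most $\lambda d$ cells. The table is constant in the directions after $j$, so $\sn{f_*}\le\beta$ and Step 2 applies.

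Finally, a minimizer $f$ of the penalized loss satisfies $\psi(\sn f)\le\loss(f_*)+\psi(\sn{f_*})=\psi(\sn{f_*})$. Hence $\sn f\le\sn{f_*}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:separation}]
Here $D=O(L^2)$. Apply Steps 2 and 3 of the preceding proof with $n_\alpha=2^{L-2}$, $n_u=n_x=1$ and $j=t=2$. Then $s_2=m_2=1$ and $\Delta=O(L^3)$. For large $L$, we have $\Delta\le\min\{r_2,B^2\}$, so $d=q=\gamma=1$ and $\Vert G\Vert_\mu=1$. This proves the first claim for $n_\alpha=2^{L-2}$. A smaller sample may be taken as an initial segment of this one, and $f_*$ still interpolates it. The second claim is Theorem \ref{thm:upper} with $f_0=G$, since $\Lambda=O(\log L)$ and $\cE\le3B^2/L^7$.
\end{proof}

\subsubsection{Adaptive procedures}

\begin{proof}[Proof of Theorem \ref{thm:active}]
The first claim follows from Theorem \ref{thm:upper} and the upper estimate in \eqref{eq:sizefree}.

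For the second, use Lemma \ref{lem:table} with $r_1=r_2=r_3=r$, and let $\mu$ be uniform on the grid. Put $\gamma=B/\sqrt r\le1$ and $G=f_{\gamma\epsilon}$, where $\epsilon$ is a table of independent uniform signs. By \eqref{eq:walsh}, $G\in\cM$. A query at any $z\in Z$ involves only the sign in the cell $(\pi_1(z_1),\pi_2(z_2),\pi_3(z_3))$. Thus one operator gives access to at most $r^2$ cells, and one pair $(\alpha,u)$ to at most $r$.

Under either of the first two restrictions, or under the third with $\varrho=1$, at least half of the cells are never queried. Given the observations, the signs in these cells remain uniform. The error averaged over $\epsilon$ is therefore at least $\gamma^2/2$.

In the remaining case, at most $r^3\sigma^2/(2\gamma^2)$ values are used, and we apply Assouad's argument \cite[Section 2.7]{Tsybakov}. Let $\mathbb P_\epsilon$ be the law of the queries and observations, and let $N_v$ count the queries in the cell $v$. Let $\epsilon^v$ be $\epsilon$ with the sign at $v$ reversed. The chain rule for relative entropy gives
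\[
\mathrm{KL}(\mathbb P_\epsilon\Vert\mathbb P_{\epsilon^v})\le2\gamma^2\,\E_\epsilon N_v/\sigma^2,
\]
and the average of the right side over $v$ is at most $1$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/\sqrt2$. On average over $v$ and $\epsilon$, the prediction at $v$ therefore fails to have the sign $\epsilon_v$ with probability at least $\frac12(1-1/\sqrt2)>\frac17$. Each such failure contributes a squared error of at least $\gamma^2=B^2/r$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the class of \cite{WS1}, the estimation term $PHN/n_\alpha$ can be lowered to $P/n_\alpha+PH/(n_\alpha n_u)+(1+\sigma^2)PHN/n$, and essentially no further. A bound on the section norm removes the multiplicities, but $1/n_u$ and $1/n_x$ then appear on their own. In that regime, applying each operator to many inputs and reading each output at many points is what makes memorization expensive, and so allows least squares to generalize.

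Several questions remain. We have not determined the dependence on $D$ or the logarithmic factors. The lower bound for $\cE_\sigma$ concerns networks that fit at least as well as the target. Exact minimizers could do better on noisy data for some designs, although not for the design of Theorem \ref{thm:active}. Theorems \ref{thm:lower} and \ref{thm:penalty} concern least squares and do not rule out other estimators for independent triples. Finally, the upper bound uses the product form of $\mu$, and it would be useful to know how it degrades when the law of the inputs depends on the operator.

\begin{thebibliography}{99}\small
\bibitem{AMP} B. Adcock, G. Maier and R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM} 44, 1997.
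\bibitem{AB} M. Anthony and P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{Baxter} J. Baxter. A model of inductive bias learning. \emph{J. Artif. Intell. Res.} 12, 2000.
\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CD} Y. Cai and C. Daskalakis. Learning multi-item auctions with (or without) samples. FOCS, 2017.
\bibitem{CM} L. Coregliano and M. Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294.
\bibitem{Gopalani} P. Gopalani, S. Karmakar, D. Kumar and A. Mukherjee. Towards size-independent generalization bounds for deep operator nets. arXiv:2205.11359.
\bibitem{HMS} R. Holzman, S. Moran and A. Shlimovich. Uniform laws of large numbers in product spaces. arXiv:2603.24493.
\bibitem{KLM} N. Kovachki, S. Lanthaler and H. Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992.
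\bibitem{Liu} H. Liu, Z. Zhang, W. Liao and H. Schaeffer. Neural scaling laws of deep ReLU and deep operator network: a theoretical study. arXiv:2410.00357.
\bibitem{LM} R. Livni and Y. Mansour. Graph-based discriminators: sample complexity and expressiveness. NeurIPS, 2019.
\bibitem{MPR} A. Maurer, M. Pontil and B. Romera-Paredes. The benefit of multitask representation learning. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
\bibitem{Telgarsky} M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
\bibitem{Tsybakov} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WS1} A. Weihs and H. Schaeffer. Generalization bounds and statistical guarantees for multi-task and multiple operator learning with MNO networks. arXiv:2604.01961.
\bibitem{WS2} A. Weihs and H. Schaeffer. Multiple neural operators achieve near-optimal rates for multi-task learning. arXiv:2605.22724.
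\bibitem{MNO} A. Weihs, J. Sun, Z. Zhang and H. Schaeffer. A deep learning framework for multi-operator learning: architectures and approximation theory. arXiv:2510.25379.
\end{thebibliography}

\end{document}
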